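# An Elementary Proof of the Convex-Loss Bounds for Gradient Descent and Exponentiated Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi (1999) proved regression bounds of order $\sqrt T$ for the algorithms Gradient Descent and Exponentiated Gradient. They hold for convex losses when the learning rate is tuned to the number $T$ of trials and to bounds on the instances, the loss derivatives, and the reference weights. For Exponentiated Gradient, the inputs are nonnegative and the reference weights form a probability vector. We give a short, self-contained proof of this theorem, with the same learning rates and the same constants. The simplification concerns Exponentiated Gradient, whose sharp constant is usually obtained from Hoeffding's lemma or Pinsker's inequality. We obtain it by centering the inputs at the midpoint of their range and averaging a one-variable inequality of Delyon, which is verified from the sign of a single derivative. No relative entropy, change of measure, second derivative, or Taylor remainder is needed.

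## 1. INTRODUCTION

In on-line regression a predictor is shown a sequence of instances and must guess, for each of them, an outcome that is disclosed only afterwards. The sequence is arbitrary, so the predictor is judged by how much its total loss exceeds that of a fixed linear rule. Two basic algorithms for this task are Gradient Descent (GD), which changes its weights additively, and the Exponentiated Gradient algorithm (EG) of Kivinen and Warmuth [8], which changes them multiplicatively. The main theorem of Cesa-Bianchi [2, Theorem 3] bounds the excess loss of both algorithms for general convex losses. Our purpose is to prove that theorem more simply.

The bound for GD takes only the expansion of a square, and we keep that standard argument. The work lies in the bound for EG, and specifically in estimating the factor that normalizes its weights. In [2] this is done by tracking a relative entropy and applying Hoeffding's lemma [7]. The lemma is proved there by reducing to a two-point distribution, bounding a second derivative, and using Taylor's theorem. The mirror descent analysis (see [9]) relies instead on Pinsker's inequality.

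The shortest earlier proof we know drops the relative entropy in favor of the sum of the weights, as in [3, Theorem 2.2], and proves Hoeffding's lemma as in [1, Lemma 2.2]. One introduces a logarithmic moment-generating function, differentiates it twice, recognizes the result as the variance of a tilted distribution, bounds this variance by means of the range, and integrates twice.

There is also a familiar and more elementary method, which is to average the inequality $e^v\le 1+v+v^2$ over the coordinates (see [6]). It does not prove the theorem, since it restricts the learning rate and loses a constant factor. The right constant would require $e^v\le 1+v+v^2/2$, which is false for every $v>0$.

We show that the elementary method proves the full theorem if one averages

$$e^v\le e^{v^2/6}\,(1+v+v^2/3)$$

instead. This holds on the whole real line, and its two quadratic terms add up to exactly $v^2/2$. The inequality is due to Delyon [4], who used it to prove tail bounds for centered random variables. We apply it to the inputs centered at the midpoint of their range, a centering familiar from the variance bound mentioned above. The analysis of the moment-generating function is then replaced by the single line (7) below.

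Only this combination is claimed as our contribution; we have not found it in the literature. Similar in spirit is the classical derivation of Pinsker's inequality from a pointwise bound and the Cauchy–Schwarz inequality [10, Lemma 2.5].

Section 2 fixes the notation, and Section 3 contains the entire proof. Sections 3.1, 3.2, and 4 recover from it the bounds of [2] for the absolute loss, the square loss, and nonlinear regression under a matching condition. Section 5 records the resulting proof of Hoeffding's lemma.

## 2. THE PREDICTION GAME

In trial $t=1,\dots,T$ the predictor sees an instance $x_t\in\mathbb R^N$, announces a number $\hat y_t$, learns the outcome $y_t$, and pays $L(y_t,\hat y_t)$. The total loss of an algorithm $A$ is $L_T(A)=\sum_t L(y_t,\hat y_t)$. That of a reference vector $\bar w$ is $L_T(\bar w)=\sum_t L(y_t,\bar w\cdot x_t)$.

In linear regression we assume that each function $L(y_t,\cdot):\mathbb R\to\mathbb R$ is convex. We write $g_t$ for its derivative at $\hat y_t$, or for any subgradient if the derivative does not exist. Thus, for every real $u$,

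$$L(y_t,\hat y_t)-L(y_t,u)\le g_t(\hat y_t-u). \tag{1}$$

Both algorithms have a learning rate $\eta>0$. GD predicts $\hat y_t=w_t\cdot x_t$, where

$$w_1=0,\qquad w_{t+1}=w_t-\eta g_tx_t. \tag{2}$$

EG predicts $\hat y_t=p_t\cdot x_t$, where

$$p_{1,i}=\frac1N,\qquad p_{t+1,i}=\frac{p_{t,i}\,e^{-\eta g_tx_{t,i}}}{\sum_j p_{t,j}\,e^{-\eta g_tx_{t,j}}}. \tag{3}$$

Throughout, $R_2$ and $R_\infty$ are positive constants. Statements about GD assume $\|x_t\|_2\le R_2$ for all $t$. Statements about EG assume $0\le x_{t,i}\le R_\infty$ for all $t$ and $i$; the sign restriction is also a standing assumption of [2, Section 2]. EG is compared with probability vectors $\bar p$. For EG we take $N\ge2$, because for $N=1$ it coincides with the only reference predictor.

## 3. LINEAR REGRESSION

Besides $1+u\le e^u$, we need one estimate of the exponential function.

**Fact 1** (Delyon [4]). *For every real $v$, we have $e^v\le e^{v^2/6}(1+v+v^2/3)$.*

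*Proof.* The function $f(v)=(1+v+v^2/3)\,e^{v^2/6-v}$ has derivative

$$f'(v)=\Big[1+\frac{2v}3+\Big(\frac v3-1\Big)\Big(1+v+\frac{v^2}3\Big)\Big]e^{v^2/6-v}=\frac{v^3}{9}\,e^{v^2/6-v}.$$

This has the sign of $v$, so $f(v)\ge f(0)=1$. ∎

The next lemma bounds the sum of the right-hand sides of (1). It depends only on the update rules.

**Lemma 2.** *Let $g_1,\dots,g_T$ be any real numbers and let $\eta>0$. For every vector $\bar w$, the weights (2) satisfy*

$$\sum_t g_t\,(w_t-\bar w)\cdot x_t\le\frac{\|\bar w\|_2^2}{2\eta}+\frac{\eta R_2^2}{2}\sum_t g_t^2. \tag{4}$$

*For every probability vector $\bar p$, the weights (3) satisfy*

$$\sum_t g_t\,(p_t-\bar p)\cdot x_t\le\frac{\ln N}{\eta}+\frac{\eta R_\infty^2}{8}\sum_t g_t^2. \tag{5}$$

*Proof.* For GD, expanding the square once per trial gives

$$0\le\|w_{T+1}-\bar w\|_2^2=\|\bar w\|_2^2-2\eta\sum_t g_t(w_t-\bar w)\cdot x_t+\eta^2\sum_t g_t^2\|x_t\|_2^2, \tag{6}$$

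and (4) follows.

For EG, set

$$v_{t,i}=\eta g_t\,(R_\infty/2-x_{t,i}),\qquad a_t=\eta|g_t|R_\infty/2,$$

so that $|v_{t,i}|\le a_t$. A factor common to all coordinates cancels in (3). Hence $p_{t+1,i}=p_{t,i}e^{v_{t,i}}/S_t$, where, by Fact 1 and $1+u\le e^u$,

$$S_t=\sum_j p_{t,j}e^{v_{t,j}}\le e^{a_t^2/6}\Big(1+p_t\cdot v_t+\frac{a_t^2}3\Big)\le \exp\Big(p_t\cdot v_t+\frac{a_t^2}2\Big). \tag{7}$$

No weight exceeds 1, so for each $i$,

$$\ln N\ge\ln(Np_{T+1,i})=\sum_t(v_{t,i}-\ln S_t)\ge\sum_t\Big(\eta g_t(p_t\cdot x_t-x_{t,i})-\frac{a_t^2}2\Big).$$

Averaging over $i$ with weights $\bar p_i$ and dividing by $\eta$ gives (5). ∎

The main theorem now follows by substitution.

**Theorem 3** (Cesa-Bianchi [2, Theorem 3]). *Consider any sequence of $T$ trials in which each $L(y_t,\cdot)$ is convex, and let $Z>0$ satisfy $|g_t|\le Z$ for all $t$.*

*If $\|x_t\|_2\le R_2$ for all $t$ and GD uses $\eta=U/(R_2Z\sqrt T)$ with $U>0$, then for every $\bar w$ with $\|\bar w\|_2\le U$,*

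$$L_T(\mathrm{GD})-L_T(\bar w)\le R_2ZU\sqrt T.$$

*If $x_t\in[0,R_\infty]^N$ for all $t$ and EG uses $\eta=\sqrt{8\ln N}/(R_\infty Z\sqrt T)$, then for every probability vector $\bar p$,*

$$L_T(\mathrm{EG})-L_T(\bar p)\le R_\infty Z\sqrt{T\ln(N)/2}.$$

*Proof.* By (1), the two differences are at most the left-hand sides of (4) and (5). Replace $\sum_t g_t^2$ by its upper bound $TZ^2$. With the stated learning rates, both terms on the right of (4) become $R_2ZU\sqrt T/2$, and both terms on the right of (5) become $R_\infty Z\sqrt{T\ln(N)/8}$. ∎

Note that the twice differentiability assumed in [2] was not used. Note also that the constants in Fact 1 need not be guessed. Since

$$e^{bv^2}(1+v+cv^2)=1+v+(b+c)v^2+bv^3+O(v^4),$$

agreement with $e^v$ through the cubic term forces $b=1/6$ and $c=1/3$. The exponential factor supplies the cubic term that $1+v+v^2/2$ lacks. It is an even function, so a bound on $|v|$ is enough to take it out of the average in (7).

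### 3.1. Absolute Loss Bounds

For $L(y,u)=|u-y|$, the number $g_t=\operatorname{sgn}(\hat y_t-y_t)$, with $\operatorname{sgn}0=0$, is a subgradient. Theorem 4 of [2] is therefore the case $Z=1$ of Theorem 3.

### 3.2. Square Loss Bounds

For the algorithm under consideration, write $\tilde L_T(\bar w)=\sum_t(\hat y_t-\bar w\cdot x_t)^2$.

**Theorem 4** ([2, Theorem 5]). *Let $L(y,u)=(u-y)^2$, with instances bounded as in Section 2. If GD uses $\eta=c/(2R_2^2)$ with $0<c<1$, then for every $\bar w$,*

$$(1-c)\,L_T(\mathrm{GD})\le L_T(\bar w)-\tilde L_T(\bar w)+\frac{R_2^2\|\bar w\|_2^2}{c}.$$

*If EG uses $\eta=c/R_\infty^2$ with $0<c<2$, then for every probability vector $\bar p$,*

$$(1-c/2)\,L_T(\mathrm{EG})\le L_T(\bar p)-\tilde L_T(\bar p)+\frac{R_\infty^2\ln N}{c}.$$

*Proof.* Here $g_t=2(\hat y_t-y_t)$, so that

$$g_t(\hat y_t-u)=L(y_t,\hat y_t)-L(y_t,u)+(\hat y_t-u)^2,\qquad g_t^2=4L(y_t,\hat y_t).$$

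Insert these identities in (4) with $u=\bar w\cdot x_t$, and in (5) with $u=\bar p\cdot x_t$. ∎

## 4. NONLINEAR REGRESSION

Now let every prediction, including that of the reference predictor, pass through a transfer function $\phi$, and write $L_T^\phi$ for the resulting total losses. Put $\ell_t(u)=L(y_t,\phi(u))$. The updates (2) and (3) use $g_t=\ell_t'(w_t\cdot x_t)$ and $g_t=\ell_t'(p_t\cdot x_t)$, respectively.

**Theorem 5** ([2, Theorem 8]). *Let the instances be bounded as in Section 2. Suppose that each $\ell_t$ is convex and differentiable, and that $(\ell_t')^2\le a\,\ell_t$ for a constant $a>0$. If GD uses $\eta=c/R_2^2$ with $0<c<2/a$, then for every $\bar w$,*

$$(1-ac/2)\,L_T^\phi(\mathrm{GD})\le L_T^\phi(\bar w)+\frac{R_2^2\|\bar w\|_2^2}{2c}.$$

*If EG uses $\eta=c/R_\infty^2$ with $0<c<8/a$, then for every probability vector $\bar p$,*

$$(1-ac/8)\,L_T^\phi(\mathrm{EG})\le L_T^\phi(\bar p)+\frac{R_\infty^2\ln N}{c}.$$

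*Proof.* By convexity of the $\ell_t$, the excess losses are at most the left-hand sides of (4) and (5). For either algorithm $A$, use $\sum_t g_t^2\le aL_T^\phi(A)$ on the right-hand side and move that term to the left. ∎

We make no claim about the application of this theorem in [2] to the Hellinger loss $H$ with $\phi(u)=1/(1+e^{-u})$, because the convexity asserted in [2, Lemma 11] fails. Indeed, $H(0,\phi(u))=2-2\sqrt{1-\phi(u)}$ has second derivative $\phi\sqrt{1-\phi}\,(1-3\phi/2)$, which is negative for $u>\ln2$. Nor do we claim [2, Theorem 7], on the losses $|u-y|^p$ with $1<p<2$. Its proof uses $|u-y|^{2p-2}\le|u-y|^p$, which fails for $0<|u-y|<1$. Neither point affects the theorems above.

## 5. EXTENSIONS

Line (7) amounts to a proof of Hoeffding's lemma for a finite distribution, and finiteness plays no role in it. Let $Y$ be a random variable with values in an interval of length $r$ and midpoint $m$, and let $z$ be real. Put $V=z(Y-m)$, so that $V^2\le z^2r^2/4$. By Fact 1,

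$$\mathbb E\,e^V\le e^{z^2r^2/24}\Big(1+\mathbb EV+\frac{\mathbb EV^2}3\Big).$$

Applying $1+u\le e^u$ and taking logarithms gives

$$\ln\mathbb E\,e^{z(Y-\mathbb EY)}\le z^2\Big(\frac{r^2}{24}+\frac{\mathbb E(Y-m)^2}{3}\Big)\le\frac{z^2r^2}{8}.$$

The outer inequality is Hoeffding's lemma [7]. If the middle expression is kept in the proof of Lemma 2, the last term of (5) improves to

$$\eta\sum_t g_t^2\Big(\frac{R_\infty^2}{24}+\frac13\sum_i p_{t,i}\,(x_{t,i}-R_\infty/2)^2\Big).$$

This is never larger, and it agrees with the original term when every input equals $0$ or $R_\infty$. No gain should be expected for such inputs. In the game of prediction with expert advice with binary gains, Gravin, Peres, and Sivan [5] show that the bound $\sqrt{T\ln(N)/2}$ for exponential weights is asymptotically tight as $T\to\infty$, for every even $N$.
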